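\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title[Counting Hidden Symmetries]{Counting the Hidden Symmetries of Shallow ReLU Networks in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
General position does not make a shallow ReLU network identifiable. Ramakrishnan proved that a dense set of parameters is determined by the realized function up to permutation and scaling, but also found two inequivalent networks in general position with the same function. We ask how large such a family can be. For $n$ neurons and two inputs the maximum is $(\kappa+o(1))2^n/n^2$, with an explicit constant $\kappa$ that exceeds the natural guess $24/\pi^2$. For three inputs it has order $2^n/n^{7/2}$, which settles the three-dimensional case of a Littlewood--Offord problem of Griggs and Rote. For any number $m$ of inputs we find the exact order when at most $t$ weight vectors lie on a hyperplane, for all $t$ from a constant up to $n/2$. For a large constant $t$ it is $2^n/n^{m/2+\sqrt{2m}+O(1)}$.
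\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega_{(m,n,k)}$ be the space of parameters $\theta=(M,A,b,c)$ of a ReLU network with $m$ inputs, $n$ hidden neurons and $k$ outputs. Writing $v_i\in\R^k$ for the columns of $M$ and $a_i\in\R^m$ for the rows of $A$, the realization map is
$$
\rho_{(m,n,k)}(\theta)(x)=\sum_{i=1}^n v_i\,\sigma(\langle a_i,x\rangle+b_i)+c,\qquad \sigma(z)=\max\{0,z\}.
$$
The group $H_n$ generated by permutation matrices and positive diagonal matrices acts by $h\cdot\theta=(Mh^{-1},hA,hb,c)$ and leaves this function unchanged. The \emph{fibre} of $\theta$, the set of parameters with the same realization, is therefore a union of $H_n$-orbits. The orbits other than $H_n\cdot\theta$ are the \emph{hidden symmetries} of $\theta$ \cite{GLR}. We call $\theta$ \emph{generic} if all $v_i\neq0$ and the sets $\langle a_i,x\rangle+b_i=0$ form a generic hyperplane arrangement: any $j\le m$ of them meet in codimension $j$, and no $m+1$ have a common point.

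Conditions of this geometric kind underlie much of the work on identifiability \cite{RK,GLR,GM}. Ramakrishnan \cite{Ram} classifies the symmetries of shallow networks and deduces that the fibre is a single copy of $H_n$ on a dense set. The same paper shows that this dense set cannot be enlarged to contain all generic parameters: a generic parameter in $\Omega_{(2,3,1)}$ has a second orbit in its fibre, although it satisfies the further conditions of \cite{GLR} (supertransversality, TPIC and LRA). The mechanism is the reversal of a set of neurons by means of $\sigma(z)-\sigma(-z)=z$, which also appears in \cite{PTS,DK,GGM}. These works say which reversals are allowed. Our question is how many a single generic parameter can allow.

Let $N_m(n)$ be the largest number of orbits in the fibre of a generic parameter in $\Omega_{(m,n,k)}$. We shall see that such a fibre is a finite disjoint union of copies of $H_n$, and that $N_m(n)$ does not depend on $k$. It equals the largest number of coinciding subset sums of $n$ vectors in $\R^m$, any $m$ of which are linearly independent. Thus $N_1(n)=\binom{n}{\lfloor n/2\rfloor}$ by a theorem of Erd\H{o}s \cite{Erd}. For $m\geq2$ this subset sum problem was studied by Griggs and Rote \cite{GR}. Their construction and the work of Hal\'asz \cite{Hal} give
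\begin{equation}\label{eq:known}
2^n n^{-(3m/2-1)}\ll N_m(n)\ll 2^n n^{-(m/2+\lfloor m/2\rfloor)};
\end{equation}
see the last section of \cite{BHPT}. We know of no later improvement. The two sides have the same order for $m=2$ and differ by a factor of $n$ for $m=3$.

With $\varphi$ denoting Euler's function, put
\begin{equation}\label{eq:kappa}
R(X)=\frac1X\sum_{1\le j<X}\frac{\varphi(j)}{j}\Bigl(1-\frac{j^2}{X^2}\Bigr)^{3/2},\qquad
R_*=\max_{X>0}R(X),\qquad \kappa=\frac{64}{3\pi}R_*.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
As $n\to\infty$:
\begin{enumerate}
\item $N_2(n)=(\kappa+o(1))\,2^n/n^2$, and $\kappa>2.437>24/\pi^2$;
\item $N_3(n)\asymp 2^n/n^{7/2}$;
\item $N_m(n)\ll 2^n/n^{m+1/2}$ for every fixed $m\geq3$.
\end{enumerate}
\end{theorem}

The maximum is attained by parameters that satisfy the same geometric conditions as the example in \cite{Ram} (Remark \ref{rem:tpic}). Of the $2^n$ ways to orient the neurons, these conditions therefore save only a polynomial factor, and for two or three inputs Theorem \ref{thm:main} identifies that factor. Part (3) improves \eqref{eq:known} for every $m\geq3$, but we do not determine the order of $N_m(n)$ for $m\geq4$. Remark \ref{rem:four} describes an obstacle.

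Our upper bounds start from the inverse theorem of Nguyen and Vu \cite{NV}. A parameter with many hidden symmetries has weights that are, for the most part, a linear image of lattice points in a small box of some dimension $r\geq m$. General position forces the box to be large, by a covering theorem of Balko, Cibulka and Valtr \cite{BCV}, and we compare the possible values of $r$. The inverse theorem was earlier paired with lattice point counting in \cite{GK}, and used to find a sharp constant, for distinct real numbers, in \cite{Ngu}.

If general position is relaxed slightly, we obtain a complete answer in every dimension. Call $\theta$ \emph{nondegenerate} if all $v_i$ and $a_i$ are nonzero and its $n$ hyperplanes are distinct. Call it \emph{$t$-generic} if, in addition, no linear hyperplane contains more than $t$ of the $a_i$. In other words, at most $t$ neurons ignore any given input direction. Let $N_m(n,t)$ be the largest number of orbits in the fibre of a $t$-generic parameter.

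\begin{theorem}\label{thm:t}
Fix $m\geq2$. Let $t_0=m-1$ if $m\le3$, and $t_0=(2m)!$ otherwise. Uniformly for $t_0\le t\le n/2$,
$$
N_m(n,t)\asymp 2^n\max_{r\geq m}\; n^{-r/2}\Bigl(\frac tn\Bigr)^{\frac{r-1}{r-m+1}},
$$
where $r$ ranges over integers. The upper bound holds for all $m-1\le t\le n/2$.
\end{theorem}

At $t=n/2$ this is the classical order $2^nn^{-m/2}$ of Hal\'asz \cite{Hal}. For fixed $t\geq t_0$ it is $2^nn^{-\gamma_m}$, where
$$
\gamma_m=\frac{m+1}2+\min_{s\in\Z_{\geq1}}\Bigl(\frac s2+\frac{m-2}s\Bigr)=\frac m2+\sqrt{2m}+O(1).
$$
For $m=2,\ldots,6$ the values are $2,\frac72,\frac92,\frac{11}2,\frac{19}3$. From $m=4$ on, the optimal $r$ is larger than $m$. From $m=6$ on we have $\gamma_m<m+\frac12$, so a bounded departure from general position increases the number of hidden symmetries by a power of $n$.

We close with the example behind the inequality $\kappa>24/\pi^2$. The obvious candidates for the weights in the plane are the $n$ shortest pairwise non-parallel vectors of $\Z^2$. For these, the Gaussian approximation predicts the constant $24/\pi^2=2.4317\ldots$ Take instead, for large $Y$, the vectors
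$$
(j,y)\in\Z^2,\qquad 1\le j\le5,\qquad \gcd(j,y)=1,\qquad |y|\le Y\sqrt{1-j^2/35},
$$
which occupy only five parallel lines. With suitable signs, they are the weights of a generic network whose fibre has more than $2.437\cdot2^n/n^2$ orbits. B\'ar\'any and Tokushige \cite{BT} found a similar advantage of thin ellipses over discs for convex lattice polygons of least area.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if also $g\ll f$. Implied constants may depend on $m$ and on other quantities declared to be fixed. We write $z_+=\max\{0,z\}$, and $\|z\|$ for the distance from $z\in\R$ to $\Z$. Families of vectors are indexed, and their members are counted with multiplicity.

\begin{defin}
A family $W=(w_1,\ldots,w_n)$ of nonzero vectors in $\R^m$ is \emph{$t$-generic} if every linear hyperplane contains at most $t$ of its members. The \emph{concentration} of a family is
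$$
Q(W)=\max_x\,2^{-n}\,\#\Bigl\{S\subseteq\{1,\ldots,n\}:\sum_{i\in S}w_i=x\Bigr\},
$$
and $Q_m(n,t)$ is the maximum of $Q(W)$ over $t$-generic families of size $n$ in $\R^m$.
\end{defin}

So $Q(W)$ is the largest atom of a uniformly random subset sum. It does not decrease when we apply a linear map to $W$. By conditioning, it does not decrease when we pass to a subfamily. The random subset sum has covariance $G_W/4$, where $G_W=\sum_iw_iw_i^T$.

\subsection{Preliminaries from additive combinatorics and the geometry of numbers}
A \emph{box} is a set $\{x\in\Z^r:|x_j|\le L_j\text{ for all }j\}$ with positive integers $L_j$. Its \emph{size} is $V=L_1\cdots L_r$, so it has at most $3^rV$ points. Besides Minkowski's convex body theorem, we use three results.

\begin{lemma}[{\cite[Theorems 2.1 and 2.4]{NV}}]\label{lem:NV}
Fix $C>0$ and $0<\varepsilon<1$. Let $W$ be a family of $n$ vectors in $\R^m$ with $Q(W)\geq n^{-C}$, where $n$ is large. Then there are $r=O(1)$, a linear map $\Phi:\R^r\to\R^m$ and a box in $\Z^r$ of size $V\ll Q(W)^{-1}n^{-r/2}$ whose image under $\Phi$ contains at least $(1-\varepsilon)n$ members of $W$.
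\end{lemma}

In \cite{NV} the image of the box is called a proper symmetric generalized arithmetic progression. We have discarded any sides of length zero, which only weakens the bound.

\begin{lemma}[{\cite[Theorem 3]{BCV}}]\label{lem:BCV}
Fix $1\le d<r$. A box of size $V$ in $\Z^r$ can be covered by $O(V^{(r-d)/(r-1)})$ linear subspaces of dimension $d$.
\end{lemma}

The theorem cited gives $O(\alpha^{r-d})$ subspaces for any symmetric convex body with successive minima $\lambda_1\le\cdots\le\lambda_r\le1$, where $\alpha=\min_{1\le j\le d}(\lambda_j\cdots\lambda_r)^{-1/(r-j)}$. For a box the successive minima are the numbers $1/L_i$, and we take $j=1$. The case $d=r-1$ is from \cite{BHPT}.

\begin{lemma}[\cite{Bli}]\label{lem:Bli}
If a convex body $B\subset\R^3$ contains four affinely independent points of a lattice $\Gamma$, then $\#(B\cap\Gamma)\le 6\operatorname{vol}(B)/\det\Gamma+3$.
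\end{lemma}

\section{Fibres of Nondegenerate Parameters}

This section converts the counting of orbits into the counting of subset sums.

\begin{proposition}\label{prop:dictionary}
For all $k\geq1$, $n\geq m$ and $t\geq m-1$ we have $N_m(n,t)=2^nQ_m(n,t)$. Moreover $N_m(n)=N_m(n,m-1)$.
\end{proposition}

We first describe the fibre. The description is not new (see \cite{DK} for $k=1$, and \cite{PTS,Ram}), and we include the short proof for completeness. Put
$$
Z(\theta)=\Bigl\{S\subseteq\{1,\ldots,n\}:\sum_{i\in S}v_ia_i^T=0\Bigr\}.
$$
Let $\theta_S$ be obtained from $\theta$ by negating $(a_i,b_i)$ for $i\in S$ and adding $\sum_{i\in S}b_iv_i$ to $c$.

\begin{lemma}\label{lem:fibre}
If $\theta$ is nondegenerate, then $(h,S)\mapsto h\cdot\theta_S$ is a diffeomorphism from $H_n\times Z(\theta)$ onto the fibre of $\theta$.
\end{lemma}

\begin{proof}
Write $\ell_i(x)=\langle a_i,x\rangle+b_i$, and let $\theta'$ realize the same function $f$ as $\theta$. The function $f$ is not differentiable at any point lying on exactly one hyperplane of $\theta$. Hence each of these $n$ distinct hyperplanes is a hyperplane of $\theta'$. Since $\theta'$ has only $n$ neurons, there are a unique $S$ and a unique element of $H_n$ after whose action $\ell_i'=-\ell_i$ for $i\in S$ and $\ell_i'=\ell_i$ otherwise.

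As $2\sigma(\pm z)=|z|\pm z$, the function $\sum_i(v_i-v_i')|\ell_i|$ is affine, so $v_i'=v_i$ for all $i$. The two realizations then differ by $\sum_{i\in S}v_i\ell_i+c-c'$, which vanishes exactly when $S\in Z(\theta)$ and $\theta'=\theta_S$. So the map is a smooth bijection.

On the fibre, the directions of the vectors $(a_i',b_i')$ range over a finite set. Hence $S$ and the permutation part of $h$ are locally constant. The scalings are ratios of norms of nonzero vectors, so the inverse is smooth.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dictionary}]
Let $\theta$ be $t$-generic, and choose $u\in\R^k$ with all $\langle u,v_i\rangle\neq0$. The vectors $w_i=\langle u,v_i\rangle a_i$ form a $t$-generic family and sum to zero over each $S\in Z(\theta)$. Thus $\#Z(\theta)\le2^nQ_m(n,t)$.

Conversely, let $W$ attain $Q_m(n,t)$ at $x=\sum_{i\in S_0}w_i$. Put $a_i=-w_i$ for $i\in S_0$ and $a_i=w_i$ otherwise, so that
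$$
\sum_{i\in S}a_i=\sum_{i\in S\triangle S_0}w_i-x.
$$
Take all $v_i$ equal to $(1,\ldots,1)$, and choose $b$ so that the hyperplanes are distinct. Then $\#Z(\theta)=2^nQ_m(n,t)$.

Finally, generic parameters are $(m-1)$-generic. When $t=m-1$, the parameter just constructed is generic for all $b$ outside finitely many hyperplanes.
\end{proof}

\begin{remark}\label{rem:tpic}
Let $k=1$, $m\geq2$ and $t=m-1$. The extremal function $f=\sum_i\sigma(\ell_i)+c$ is a sum of convex terms, and it fails to be differentiable precisely on the hyperplanes. Its linear regions are therefore the closed chambers of the arrangement, which is the condition LRA. It is unbounded above on each hyperplane, so for sufficiently negative $c$ its zero set meets every hyperplane. After excluding finitely many $c$, zero is a regular value of $f$ on every cell of the arrangement. These two properties give supertransversality and TPIC, in the form in which they are used for the example in \cite{Ram}.
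\end{remark}

\section{Structure of $t$-Generic Families}\label{sec:t}

We now prove Theorem \ref{thm:t}. Fix $m\geq2$, let $m-1\le t\le n/2$, and assume that $n$ is large. For $r\geq m$ write
$$
s=r-m+1,\qquad E_r=n^{-r/2}(t/n)^{(r-1)/s}.
$$
By Proposition \ref{prop:dictionary}, we must show that $Q_m(n,t)\asymp\max_rE_r$. The upper bound comes from the next lemma.

\begin{lemma}\label{lem:lift}
Fix $0<\varepsilon\le1/4$, and let $W$ be a $t$-generic family of size $n$ with $Q(W)\geq n^{-2m}$. Take $r$, $\Phi$ and $V$ from Lemma \ref{lem:NV}, and choose points $x_i$ of the box with $\Phi(x_i)=w_i$ for at least $(1-\varepsilon)n$ indices $i$. Then $\Phi$ is onto, $r\geq m$, and
$$
V\gg(n/t)^{(r-1)/s},\qquad Q(W)\ll n^{-r/2}V^{-1}\ll E_r.
$$
\end{lemma}

\begin{proof}
The image of $\Phi$ contains more than $t$ members of $W$, so it is all of $\R^m$. A subspace of $\R^r$ of dimension $m-1$ is mapped into a hyperplane, so it contains at most $t$ of the $x_i$. Lemma \ref{lem:BCV} with $d=m-1$ now gives $n\ll tV^{s/(r-1)}$.
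\end{proof}

For the lower bound we show that each $E_r$ with $r\le2m$ is attained up to a constant. We begin over a finite field. The next lemma is the construction of subspace evasive sets due to Dvir and Lovett \cite{DL}, which we prove in the form we need.

\begin{lemma}\label{lem:evasive}
Let $r\geq m$, and let $p>r$ be prime. There are $p^s$ nonzero vectors in $\F_p^r$ of which at most $\tau$ lie in any subspace of dimension $m-1$, where $\tau=m-1$ if $r=m$ and $\tau=(r-1)!$ otherwise.
\end{lemma}

\begin{proof}
For $r=m$ take the vectors $(1,z,\ldots,z^{m-1})$ with $z\in\F_p$. Otherwise put $d=r-1$ and $e=m-2$. By passing to the vectors $(1,x)$, it suffices to find $p^{d-e}$ points $x\in\F_p^d$ with at most $d!$ on any affine subspace $U$ of dimension $e$. This is trivial for $e=0$. For $e\geq1$ define $F:\F_p^d\to\F_p^e$ by
$$
F_l(x)=\sum_{i=1}^d i^{\,l}x_i^{\,i},\qquad 1\le l\le e.
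$$
Some fibre $P$ of $F$ has at least $p^{d-e}$ points.

Given $U$, select coordinates greedily from $x_d$ down to $x_1$. This gives a set $J$ of $e$ indices such that $(x_j)_{j\in J}$ are affine coordinates on $U$, and each other $x_i$ is an affine function of the $x_j$ with $j\in J$ and $j>i$. The Vandermonde matrix $(i^{\,l})_{l\le e,\,i\in J}$ is invertible. On $P\cap U$, each $x_j^{\,j}$ with $j\in J$ is therefore a linear combination of $1$ and the $x_i^{\,i}$ with $i\notin J$.

For $j\in J$, give $x_j$ the weight $1/j$. Then $x_j^{\,j}$ has weighted degree $1$, while each $x_i^{\,i}$ with $i\notin J$ is a polynomial of weighted degree less than $1$. By induction on weighted degree, every polynomial agrees on $P\cap U$ with a combination of the monomials $\prod_{j\in J}x_j^{\,\nu_j}$ having $\nu_j<j$. Every function on $P\cap U$ is polynomial, so $\#(P\cap U)\le\prod_{j\in J}j\le d!$.
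\end{proof}

Next we lift to short integer vectors, as in \cite{BHPT,BCV,ST}, and then project to $\R^m$.

\begin{lemma}\label{lem:project}
Fix $r\geq m$, and let $p$ be prime. Let $\mathcal Y$ be a family of nonzero vectors in $\F_p^r$ with at most $\tau$ in any subspace of dimension $m-1$. If $\lfloor t/\tau\rfloor\cdot\#\mathcal Y\geq n$, then $Q_m(n,t)\gg n^{-r/2}p^{-(r-1)}$.
\end{lemma}

\begin{proof}
For $y\in\mathcal Y$, the lattice $\{x\in\Z^r:x\bmod p\in\F_py\}$ has determinant $p^{r-1}$. By Minkowski's theorem it contains a nonzero vector with all coordinates at most $L=p^{(r-1)/r}$ in absolute value. Since $L<p$, this vector reduces to a nonzero multiple of $y$. Choose one for each $y$, repeat it $\lfloor t/\tau\rfloor$ times, and keep $n$ of the resulting vectors $x_1,\ldots,x_n$.

Any $t+1$ of the $x_i$ come from more than $\tau$ members of $\mathcal Y$. They have rank at least $m$ modulo $p$, and hence over $\R$. Take a linear map $\R^r\to\R^m$ outside a suitable proper algebraic subset. It kills no $x_i$ and sends each of these finitely many subfamilies to a spanning set. The image $W$ is then $t$-generic.

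By Chebyshev's inequality, a random subset sum of the $x_i$ lies within $L\sqrt{rn}$ of its mean with probability at least $3/4$. This ball has $O(n^{r/2}L^r)$ integer points. Thus $Q(W)\geq Q(x_1,\ldots,x_n)\gg n^{-r/2}p^{-(r-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
If $Q(W)<n^{-2m}$, then $Q(W)\le E_m$. Otherwise Lemma \ref{lem:lift} applies. This proves the upper bound.

We have $E_{r+1}/E_r=n^{-1/2}(n/t)^{(m-2)/(s(s+1))}$, which is at most $1$ once $s(s+1)\geq2(m-2)$. So the maximum of $E_r$ occurs at some $r\le2m$, and at $r=m$ if $m\le3$. For this $r$, the constant of Lemma \ref{lem:evasive} satisfies $\tau\le t_0\le t$. By Bertrand's postulate there is a prime $p>r$ with $p^s\geq2\tau n/t$ and $p\ll(n/t)^{1/s}$. Then $\lfloor t/\tau\rfloor p^s\geq n$, and Lemmas \ref{lem:evasive} and \ref{lem:project} give $Q_m(n,t)\gg E_r$.
\end{proof}

\begin{remark}
The exponent is $m/2+O(\sqrt m)$ already at $t=2m$. Let $s=\lceil2\sqrt m\rceil$, choose a prime with $n^2\le p^s\ll n^2$, and take $n$ independent uniform vectors in $\F_p^r$. A given $2m+1$ of them have rank less than $m$ with probability $O(p^{-(m+2)s})=O(n^{-2m-4})$. With probability tending to $1$, this happens for no choice of $2m+1$ vectors and no vector is zero. Lemma \ref{lem:project} with $\tau=t=2m$ then gives
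$$
N_m(n,2m)\gg2^nn^{-r/2-2(r-1)/s}\geq2^nn^{-m/2-2\sqrt m-2}.
$$
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

Most of this section concerns two inputs, where we prove somewhat more than Theorem \ref{thm:main} states.

\begin{theorem}\label{thm:plane}
If $1\le t=o(n)$, then $Q_2(n,t)=(\kappa+o(1))\,t/n^2$.
\end{theorem}

We first check the claims about $\kappa$ and give the construction. We then show that the construction asymptotically minimizes $\det G_W$ among families in a lattice. Finally we show that this determinant controls the concentration of an arbitrary family.

\begin{lemma}\label{lem:kappa}
The maximum in \eqref{eq:kappa} exists, and $\kappa>2.437$.
\end{lemma}

\begin{proof}
The function $R$ is continuous and vanishes on $(0,1]$. Since $\varphi(j)/j$ has mean value $6/\pi^2$, partial summation gives
$$
\lim_{X\to\infty}R(X)=\frac6{\pi^2}\int_0^1(1-u^2)^{3/2}\,du=\frac9{8\pi}<0.3581.
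$$
On the other hand,
$$
R(\sqrt{35})=\frac{34^{3/2}+\frac12\,31^{3/2}+\frac23\,26^{3/2}+\frac12\,19^{3/2}+\frac45\,10^{3/2}}{35^2}>\frac{439.64}{1225}>0.35888.
$$
So the supremum is attained, and $\kappa\geq\frac{64}{3\pi}R(\sqrt{35})>2.437$.
\end{proof}

The limit $9/(8\pi)$ corresponds to the constant $24/\pi^2$. We have not proved where $R$ takes its maximum, and we shall not need to know.

\begin{proposition}\label{prop:lower}
For fixed $X>1$ and $1\le t=o(n)$, we have $Q_2(n,t)\geq\bigl(\frac{64}{3\pi}R(X)-o(1)\bigr)t/n^2$.
\end{proposition}

\begin{proof}
For $1\le j<X$ put $u_j=\sqrt{1-j^2/X^2}$. Let $S_l=\sum_j\frac{\varphi(j)}ju_j^{\,l}$ and $\lambda=S_3/S_1\in(0,1)$, and note that $S_3=XR(X)$. Let $W$ consist of $t$ copies of each $(j,y)\in\Z^2$ with $1\le j<X$, $\gcd(j,y)=1$ and $|y|\le Yu_j$. This family is $t$-generic and has $t(2YS_1+O(1))$ members. Choose $Y=n/(2tS_1)+O(1)$ so that it has at least $n$ members. Then $Y\to\infty$ and $Q_2(n,t)\geq Q(W)$.

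By the symmetry $y\mapsto-y$, the matrix $G_W$ is diagonal. Its entries are
$$
G_{11}\sim2tYX^2(S_1-S_3)\sim nX^2(1-\lambda),\qquad G_{22}\sim\tfrac23tY^3S_3\sim nY^2\lambda/3.
$$
Since $XY\sim n\lambda/(2tR(X))$ and $\lambda^3(1-\lambda)\le27/256$,
\begin{equation}\label{eq:detupper}
\sqrt{\det G_W}\sim\frac{n^2}{2tR(X)}\sqrt{\frac{\lambda^3(1-\lambda)}3}\le\frac{3n^2}{32\,tR(X)}.
\end{equation}

The coordinates of the random subset sum have standard deviations $d_i=\frac12\sqrt{G_{ii}}\to\infty$. After centring and dividing by these, the summands are uniformly $O(n^{-1/2})$, so the sum converges in distribution to a standard Gaussian. Fix $\eta>0$, and consider the rectangle centred at the mean with half-sides $\eta d_1$ and $\eta d_2$. It has probability at least $(1-o(1))4\eta^2e^{-\eta^2}/(2\pi)$ and contains $(1+o(1))4\eta^2d_1d_2$ integer points. As $\eta$ is arbitrary,
$$
Q(W)\geq\frac{1-o(1)}{2\pi d_1d_2}=\frac{2-o(1)}{\pi\sqrt{\det G_W}}.
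$$
Now apply \eqref{eq:detupper}.
\end{proof}

The example in the introduction is the case $X=\sqrt{35}$, $t=1$.

\begin{lemma}\label{lem:moment}
Let $W$ be a $t$-generic family of size $n$ in a lattice $\Lambda\subset\R^2$. As $n/t\to\infty$, uniformly in $W$ and $\Lambda$,
$$
\sqrt{\det G_W}\geq(1-o(1))\frac{3n^2}{32\,tR_*}\det\Lambda.
$$
\end{lemma}

\begin{proof}
Rescale so that $\det\Lambda=1$. Since $n>t$, the matrix $G_W$ is positive definite. Put
$$
q(w)=\frac n4\,w^TG_W^{-1}w,\qquad \Delta=(\det q)^{-1/2}=\frac4n\sqrt{\det G_W}.
$$
Then $\sum_iq(w_i)=n/2$. Each $w_i$ is a nonzero integer multiple of a primitive vector $u\in\Lambda$, and each pair $\pm u$ arises at most $t$ times. Summing over all such pairs,
\begin{equation}\label{eq:dual}
\frac n2=\sum_i(1-q(w_i))\le t\sum_{\pm u}(1-q(u))_+.
\end{equation}

Choose a basis of $\Lambda$ whose second vector minimizes $q$ on $\Lambda\setminus\{0\}$. In this basis
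$$
q(x,y)=\frac{x^2}{X^2}+\frac{(y-\alpha x)^2}{Y^2},\qquad X,Y>0,\quad XY=\Delta.
$$
Taking $x=1$ and $|y-\alpha|\le\frac12$ gives $Y^{-2}\le X^{-2}+\frac14Y^{-2}$. Hence $X\le2Y$, and so $X\le\sqrt{2\Delta}$.

Up to sign, the primitive vectors are $(0,1)$ and the $(j,y)$ with $j\geq1$ and $\gcd(j,y)=1$. Only $j<X$ contributes to \eqref{eq:dual}. The function $\psi_j(y)=(1-q(j,y))_+$ is unimodal, is bounded by $1$, and has integral $\frac43Y(1-j^2/X^2)^{3/2}$. By M\"obius inversion,
$$
\sum_{\gcd(j,y)=1}\psi_j(y)=\sum_{d\mid j}\mu(d)\sum_{z\in\Z}\psi_j(dz)=\frac{\varphi(j)}j\int_\R\psi_j+O\Bigl(\sum_{d\mid j}1\Bigr).
$$
Summing over $j<X$ and using \eqref{eq:dual}, we obtain
$$
\frac n{2t}\le\frac43\Delta R(X)+O\bigl(1+X\log(2+X)\bigr)\le\frac43R_*\Delta+O(1+\Delta^{2/3}).
$$
Thus $\Delta\geq(1-o(1))\,3n/(8tR_*)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:area}
Let $B\subset\R^2$ be convex and symmetric about $0$, and let $\Lambda$ be a lattice. A $t$-generic family in $B\cap\Lambda$ has at most $t\max\{1,\operatorname{area}(B)/\det\Lambda\}$ members.
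\end{lemma}

\begin{proof}
Suppose the family meets $l\geq2$ lines through $0$. Take one member from each line, together with its negative. Cyclically consecutive points span $2l$ triangles with apex $0$. These lie in $B$, have disjoint interiors, and each has area at least $\frac12\det\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
The lower bound is Proposition \ref{prop:lower}. For the upper bound, fix $0<\varepsilon<1/8$, and let $W$ be a $t$-generic family of size $n$. As $\kappa>1$, we may assume $Q(W)\geq t/n^2$. Throughout, $n$ and $n/t$ are large in terms of $\varepsilon$.

\emph{Step 1: finding a lattice.} Apply Lemma \ref{lem:lift}. For $m=2$ we have $E_r=t\,n^{-1-r/2}$, so $r=2$. Hence $\Phi$ is invertible and $V\ll n/t$. After a linear change of coordinates, a subfamily $W_0$ with at least $(1-\varepsilon)n$ members lies in the unit disc $D$ and in a lattice of determinant at least $t/(Kn)$, where $K=K(\varepsilon)\geq1$.

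Put $J=\lceil\log_2(2\pi K)\rceil+1$ and $\eta=\varepsilon/J$. Whenever the removal of at most $\eta n$ members from $W_i$ shrinks the group it generates, remove them and call the result $W_{i+1}$. For $i\le J$, the family $W_i$ has at least $(1-2\varepsilon)n\geq n/2$ members, so it generates a lattice $\Lambda_i$ of rank two. Each step at least doubles the determinant. Together with Lemma \ref{lem:area} for $D$, this gives
$$
\frac{2^it}{Kn}\le\det\Lambda_i\le\frac{2\pi t}n.
$$
So the process stops at some $i<J$. We obtain a family $W'\subset D$ with at least $(1-2\varepsilon)n$ members, generating a lattice $\Lambda$ with $\det\Lambda\geq t/(Kn)$. Every subfamily that omits at most $\eta n$ members of $W'$ still generates $\Lambda$.

\emph{Step 2: locating the large Fourier coefficients.} Let $\Lambda^*$ be the dual lattice. We claim that
\begin{equation}\label{eq:major}
\sum_{w\in W'}\|\langle w,\xi\rangle\|^2\le\sqrt n\quad\Longrightarrow\quad\xi\in\Lambda^*+\tfrac12D.
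\end{equation}
Put $\delta=n^{-1/8}$, and let $W''$ consist of the $w\in W'$ with $\|\langle w,\xi\rangle\|\le\delta$. It omits at most $n^{3/4}\le\eta n$ members of $W'$. Hence it generates $\Lambda$ and has at least $n/2$ members.

The lattice $\Gamma=\{(x,\langle x,\xi\rangle-j):x\in\Lambda,\ j\in\Z\}\subset\R^3$ has determinant $\det\Lambda$. Each $w\in W''$ lifts to a point of $\Gamma$ in $D\times[-\delta,\delta]$, and at least $n/(2t)$ of these lifts are distinct. If they spanned $\R^3$, then three of them and the origin would be affinely independent. Lemma \ref{lem:Bli} would give $n/(2t)\le12\pi K\delta\,n/t+3$, which is false.

So the lifts span a plane. This plane projects onto $\R^2$, and is therefore the graph of a linear form $\langle\cdot,\xi'\rangle$. For every $w\in W''$ we have
$$
\langle w,\xi-\xi'\rangle\in\Z,\qquad|\langle w,\xi'\rangle|\le\delta.
$$
The first relation gives $\xi-\xi'\in\Lambda^*$. If $|\xi'|>\frac12$, the second confines $W''$ to a central strip of $D$ of area at most $8\delta$. Lemma \ref{lem:area} then gives $n/2\le\max\{t,8K\delta n\}$, which is again false. This proves \eqref{eq:major}.

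\emph{Step 3: Fourier inversion.} We use $|\cos\pi z|\le\exp(-\pi^2\|z\|^2/2)$. For $\xi\in\frac12D$ and $w\in D$ we have $\|\langle w,\xi\rangle\|=|\langle w,\xi\rangle|$. The torus $\R^2/\Lambda^*$ has area $1/\det\Lambda$, so \eqref{eq:major} gives
\begin{align*}
Q(W)\le Q(W')&\le\det\Lambda\int_{\R^2/\Lambda^*}\prod_{w\in W'}|\cos\pi\langle w,\xi\rangle|\,d\xi\\
&\le e^{-\sqrt n}+\det\Lambda\int_{\R^2}\exp\Bigl(-\frac{\pi^2}2\xi^TG_{W'}\xi\Bigr)d\xi
=e^{-\sqrt n}+\frac{2\det\Lambda}{\pi\sqrt{\det G_{W'}}}.
\end{align*}
By Lemma \ref{lem:moment} for $W'$, this is at most $(\kappa+o(1))(1-2\varepsilon)^{-2}\,t/n^2$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) follows from Proposition \ref{prop:dictionary}, Lemma \ref{lem:kappa} and Theorem \ref{thm:plane} with $t=1$.

For (3), let $m\geq3$, and let $W$ be $(m-1)$-generic, so that any $m$ of its members are linearly independent. We may assume $Q(W)\geq n^{-2m}$ and apply Lemma \ref{lem:lift} with $\varepsilon=1/4$. If $r=m$, then $Q(W)\ll n^{-(3m/2-1)}\le n^{-m-1/2}$. If $r=m+1$, then $s=2$ and $Q(W)\ll n^{-(m+1)/2-m/2}=n^{-m-1/2}$.

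If $r\geq m+2$, we count sums instead, as in \cite{Lef}. Put $l=\lfloor m/2\rfloor$. Distinct $l$-element subfamilies of the $x_i$ have distinct sums, since otherwise some $2l$ or fewer members of $W$ would be linearly dependent. These sums lie in a box of size $l^rV$, so $V\gg n^l$. Therefore
$$
Q(W)\ll n^{-r/2-l}\le n^{-(m+2)/2-(m-1)/2}=n^{-m-1/2}.
$$
By Proposition \ref{prop:dictionary}, this proves (3).

The upper bound in (2) is the case $m=3$ of (3). The matching lower bound is that of Griggs and Rote, and it is also the case $m=3$, $t=2$ of Theorem \ref{thm:t}.
\end{proof}

\begin{remark}\label{rem:four}
For four inputs we are left with $2^nn^{-5}\ll N_4(n)\ll2^nn^{-9/2}$. Suppose $\{1,\ldots,L\}^4$ contains $n$ points $x_i$ with no four coplanar. Any four of the vectors $(1,x_i)\in\Z^5$ are then independent. Projecting as in Lemma \ref{lem:project}, and applying Chebyshev's inequality in each coordinate, gives $N_4(n)\gg2^nn^{-5/2}L^{-4}$. If the exponent $5$ is correct, it follows that $n\ll L^{8/5}$. The best bound we know of for this grid problem is $n\ll L^{16/9}$, due to Suk and Zeng \cite{SZ}.
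\end{remark}

\end{document}
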